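\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A counterexample to the convergence of smoothed gradient descent for minimal compliance in linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Murea and Tiba minimize the compliance in a fixed domain by means of a regularized Heaviside function with exponential tails. They propose two pointwise descent directions and the $H^1$ gradient. Their cost is convex in the density and has no nonglobal local minima. We show that the $H^1$ gradient method may nevertheless miss the infimum by an arbitrarily large factor, at every iteration. For any annulus and any smoothing parameter, we construct surface and volume loads for which a ring of superfluous material is never removed, although the sensitivity calls for its removal at each step. This holds for the undiscretized method, for each increasing radial Lipschitz initial guess vanishing on the loaded boundary, for all small regularization parameters, and for bounded steps with sufficient decrease. In the same example, both pointwise directions and the unsmoothed gradient lead to the infimum. In any geometry, with zero volume load and small constant steps, the first pointwise direction does so at the rate $O(\log n/n)$.

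\textbf{Keywords: topological optimization; minimal compliance; Sobolev gradient}
\end{abstract}

\section{Minimal compliance in a fixed domain}

Let $D\subset\mathbb{R}^2$ be a bounded Lipschitz domain and let $\Gamma_D$, $\Gamma_N$ be disjoint, relatively open parts of $\partial D$, with $meas(\Gamma_D)>0$. We write
$$
\sigma(\mathbf{y})=\lambda^S(\nabla\cdot\mathbf{y})\mathbf{I}+\mu^S\left(\nabla\mathbf{y}+(\nabla\mathbf{y})^T\right),\qquad \lambda^S\geq0,\quad \mu^S>0,
$$
and we fix $\mathbf{f}\in L^2(D)^2$, $\mathbf{h}\in L^2(\Gamma_N)^2$ and $\ell>0$. A Lipschitz domain $\Omega\subset D$ is admissible if $\Gamma_D\cup\Gamma_N\subset\partial\Omega$. Its cost is
\begin{equation}\label{shape}
\int_\Omega\mathbf{f}\cdot\mathbf{y}\,d\mathbf{x}+\int_{\Gamma_N}\mathbf{h}\cdot\mathbf{y}\,ds+\ell\,meas(\Omega),
\end{equation}
where $\mathbf{y}$ is the displacement of the body $\Omega$, clamped on $\Gamma_D$, loaded by $\mathbf{f}$ and $\mathbf{h}$, and free elsewhere.

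Let $W=\{\mathbf{v}\in H^1(D)^2;\ \mathbf{v}=0\hbox{ on }\Gamma_D\}$. By a density we mean a measurable function $\theta\leq1$ on $D$ with positive essential infimum. Its state $\mathbf{y}\in W$ is defined by
\begin{equation}\label{state}
\int_D\theta\,\sigma(\mathbf{y}):\nabla\mathbf{v}\,d\mathbf{x}=\int_D\theta\,\mathbf{f}\cdot\mathbf{v}\,d\mathbf{x}+\int_{\Gamma_N}\mathbf{h}\cdot\mathbf{v}\,ds,\quad\forall\mathbf{v}\in W,
\end{equation}
and its cost and sensitivity are
$$
F(\theta)=\int_D\theta\,(\mathbf{f}\cdot\mathbf{y}+\ell)\,d\mathbf{x}+\int_{\Gamma_N}\mathbf{h}\cdot\mathbf{y}\,ds,\qquad
d(\theta)=2\mathbf{f}\cdot\mathbf{y}+\ell-\sigma(\mathbf{y}):\nabla\mathbf{y}.
$$
Murea and Tiba \cite{MT} replace (\ref{shape}) by $J(g)=F(H^\epsilon(g))$. The control $g\in\mathcal{C}(\overline D)$ is nonnegative in the material, and
$$
H^\epsilon(g)=\Theta(g/\epsilon),\qquad
\Theta(u)=\left\{\begin{array}{ll}1-\frac12e^{-u},&u\geq0,\\[1mm] \frac12e^{u},&u<0.\end{array}\right.
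$$
With $d=d(H^\epsilon(g))$, they prove that $J'(g)w=\int_D(H^\epsilon)'(g)\,d\,w\,d\mathbf{x}$ and that $J$ decreases along each of
$$
i)\ \ w=-H^\epsilon(g)\,d,\qquad ii)\ \ w=-H^\epsilon(g)R(d),\qquad iii)\ \ w=-\widetilde d,
$$
see \cite[Propositions 2.5, 2.6]{MT}. Here $R(r)$ is a positive multiple of $\mathrm{sign}(r)(1-e^{-|r|})$. The function $\widetilde d\in H^1(D)$ is the $H^1$ gradient with smoothing parameter $\gamma>0$:
\begin{equation}\label{smooth}
\int_D\left(\gamma\nabla\widetilde d\cdot\nabla z+\widetilde d\,z\right)d\mathbf{x}=\int_D(H^\epsilon)'(g)\,d\,z\,d\mathbf{x},\quad\forall z\in H^1(D).
\end{equation}
We study their iteration
\begin{equation}\label{iter}
g_{n+1}=g_n+\lambda_nw_n,
\end{equation}
with no stopping test and no discretization in space. As in the computations of \cite{MT}, no boundary values are imposed on $g_n$. Two standard choices of the step, with $\rho,\beta\in(0,1)$ fixed, are:

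\medskip
\textbf{Rule A} $\lambda_n$ is the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ such that $J(g_n)-J(g_n+\lambda w_n)\geq\beta\lambda|J'(g_n)w_n|$.

\textbf{Rule B} $\lambda_n$ minimizes $J(g_n+\lambda w_n)$ over $\{1,\rho,\rho^2,\dots\}$, or over $[0,1]$.
\medskip

We ask whether the descent property can be improved to convergence of $J(g_n)$ towards $J_*=\inf J$. There are good reasons to expect this. Every critical point of $J$ is a global minimizer, and $(H^\epsilon)'$ is positive everywhere, so that the sensitivity acts at every point of $D$.

Our main result, Proposition \ref{prop:main}, gives a negative answer for $iii)$. For any annulus and any $\gamma>0$, $M>1$, there are loads for which
$$
J(g_n)\geq MJ_*\quad\hbox{for all }n.
$$
The initial guess may be any strictly increasing radial Lipschitz function vanishing on $\Gamma_N$, provided that $\epsilon$ is then taken small enough. Rules A and B are both covered. The failure is caused by the smoothing: in the same example, the directions $i)$, $ii)$ and the direction $iii)$ with $\gamma=0$ all give $J(g_n)\to J_*$ (Proposition \ref{prop:pointwise}). For $\mathbf{f}=0$ and small steps, we prove a convergence rate for $i)$ in any geometry (Proposition \ref{prop:rate}).

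The functional $F$ is that of the variable thickness sheet, and its convexity is classical, see \cite{CM}, \cite{RT}. Heaviside functions with derivative of full support were advocated in \cite{CV} as a way to reach global minimizers in image segmentation; the underlying convexity is explained in \cite{CEN}. The direction $iii)$ has its origin in \cite{Burger}. It is well known that level set methods based on a transport equation do not create holes in the plane, see \cite{AJT}, and \cite{BGM} for a remedy. That obstruction is absent from (\ref{iter}), which does create holes in the experiments of \cite{MT}. For a related pointwise method, with filtered densities and a positive minimal stiffness, \cite{KKLS} proves descent and several convergence properties. In finite dimension, gradient methods for softmax models with linear features may approach nonoptimal vertices, see \cite{Mei}. We know of no earlier example for the $H^1$ gradient in optimal design.

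\section{Convexity in the density and the direction $i)$}

We put $u_\pm=\max(\pm u,0)$ and we use throughout the elementary inequalities
\begin{equation}\label{elem}
\tfrac12e^{-u_-}\leq\Theta(u)\leq e^{-u_-},\qquad
\tfrac12e^{-u}\leq\frac{\Theta'(u)}{\Theta(u)^2}\leq2e^{-u},\qquad
|\Theta''|\leq\Theta'\leq\Theta .
\end{equation}
For the iterates, we write $u_n=g_n/\epsilon$, $\theta_n=\Theta(u_n)$ and $d_n=d(\theta_n)$. We first recall the classical convexity property.

\begin{proposition}\label{prop:convex}
The functional $F$ is convex and, for any densities $\theta$, $\overline\theta$,
\begin{equation}\label{convex}
F(\theta)-F(\overline\theta)\leq\int_Dd(\theta)(\theta-\overline\theta)\,d\mathbf{x}.
\end{equation}
Moreover, $J_*=\inf F$ and every critical point of $J$ is a global minimizer.
\end{proposition}

\noindent\textbf{Proof.}
We have
$$
F(\theta)=\max_{\mathbf{v}\in W}\left\{2\int_{\Gamma_N}\mathbf{h}\cdot\mathbf{v}\,ds+\int_D\theta\left(2\mathbf{f}\cdot\mathbf{v}+\ell-\sigma(\mathbf{v}):\nabla\mathbf{v}\right)d\mathbf{x}\right\},
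$$
and the maximum is attained at the state. This gives the convexity and (\ref{convex}). Any density is the almost everywhere limit of continuous densities, smaller than $1$ and with a common positive lower bound. By (\ref{state}) and Korn's inequality, their states converge in $W$. Hence $J_*=\inf F$. Finally, $J'(g)=0$ implies $d=0$, and (\ref{convex}) applies.
\quad$\Box$

\medskip
Since $d$ may be only integrable, the iterates in the next statement are integrable functions bounded from below. The definition of $J$ makes sense for them.

\begin{proposition}\label{prop:rate}
Let $\mathbf{f}=0$, let $g_0$ be bounded and use the direction $i)$ with $0<\lambda_n\leq\epsilon/(120\ell)$. Then $J(g_n)$ is nonincreasing and
$$
J(g_N)-J_*\leq C\,\frac{\log(2+S_N)}{S_N},\qquad S_N=\frac1\epsilon\sum_{n<N}\lambda_n,\quad N\geq1,
$$
where $C$ depends only on the data, $\epsilon$ and $g_0$.
\end{proposition}

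\noindent\textbf{Proof.}
We follow the usual scheme for mirror descent \cite{BT}. The additional difficulty is that $d_n$ and $1/\theta_n$ have no uniform bound. Put $t_n=\lambda_n/\epsilon$, $F_n=F(\theta_n)$ and $\delta_n=u_{n+1}-u_n=-t_n\theta_nd_n$. As $d_n\leq\ell$, we have $\delta_n\geq-t_n\ell\theta_n\geq-1$. By (\ref{elem}), $1/\theta_{n+1}\leq1/\theta_n+2\ell t_n$, so that
\begin{equation}\label{lower}
1/\theta_n\leq M_0+2\ell S_n,\qquad M_0=\sup(1/\theta_0).
\end{equation}

Test the equation of $\mathbf{y}_n$ with $\mathbf{y}_{n+1}$ and use the Cauchy--Schwarz inequality. We get the classical bound $\int_{\Gamma_N}\mathbf{h}\cdot\mathbf{y}_{n+1}\,ds\leq\int_D(\ell-d_n)\theta_n^2/\theta_{n+1}\,d\mathbf{x}$, that is,
$$
F_n-F_{n+1}\geq\int_D\theta_n\Big(1-\frac{\theta_n}{\theta_{n+1}}\Big)\Big(-d_n-\ell\Big(\frac{\theta_{n+1}}{\theta_n}-1\Big)\Big)d\mathbf{x}.
$$
The quantity $|\theta_{n+1}/\theta_n-1|$ is at most $2|\delta_n|$ if $|\delta_n|\leq1$, and at most $1/\theta_n$ if $\delta_n>1$. In both cases it is at most $2t_n|d_n|$. Thus the last factor has the sign of $\delta_n$ and modulus at least $|d_n|/2$. Furthermore,
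$$
\theta_n|1-\theta_n/\theta_{n+1}|\geq e^{-2}\,\Theta'(u_n)\min(|\delta_n|,1).
$$
This follows from (\ref{elem}) for $|\delta_n|\leq1$, and then by monotonicity for $\delta_n>1$. Consequently,
\begin{equation}\label{decrease}
15\,(F_n-F_{n+1})\geq\int_D\Theta'(u_n)|d_n|\min(|\delta_n|,1)\,d\mathbf{x}.
\end{equation}

Let $\theta$ be any density, $0<\alpha\leq1/2$ and $\overline\theta=(1-2\alpha)\theta+\alpha$. Define, at each point of $D$,
$$
\Psi(u)=\int_{\Theta^{-1}(\overline\theta)}^u\Big(1-\frac{\overline\theta}{\Theta(r)}\Big)dr .
$$
Then $0\leq\Psi(u)\leq|u|+\log(1/\alpha)+2e^{-u}$ and $\Psi''(u)\leq2e^{-u}$. For $\delta\geq-1$ we have $e^{-\delta}-1+\delta\leq|\delta|\min(|\delta|,1)$. Taylor's formula and (\ref{elem}) therefore give
$$
\Psi(u_{n+1})-\Psi(u_n)\leq-t_nd_n(\theta_n-\overline\theta)+\frac{4t_n}{\theta_n}\Theta'(u_n)|d_n|\min(|\delta_n|,1).
$$
We integrate and use (\ref{convex}), (\ref{lower}), (\ref{decrease}) and $120\,\ell t_n\leq1$:
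$$
t_n\left(F_n-F(\overline\theta)\right)\leq\int_D\left(\Psi(u_n)-\Psi(u_{n+1})\right)d\mathbf{x}+\Big(\frac{M_0}{2\ell}+S_n\Big)(F_n-F_{n+1}).
$$
Since $\sum_{n<N}S_n(F_n-F_{n+1})\leq\sum_{n<N}t_n(F_n-F_N)$, summation yields
$$
S_N\left(F_N-F(\overline\theta)\right)\leq\int_D\Psi(u_0)\,d\mathbf{x}+\frac{M_0F_0}{2\ell}.
$$
By convexity, $F(\overline\theta)\leq F(\theta)+2\alpha F(1/2)$. We take $\alpha=1/(2+S_N)$ and the infimum over $\theta$.
\quad$\Box$

\section{An example for the direction $iii)$}

\textbf{Example. Annulus in torsion}

\medskip
Let $D=\{r_0<r<r_1\}$, where $r=|\mathbf{x}|$ and $r_0>0$. The inner circle is $\Gamma_N$ and the outer circle is $\Gamma_D$. The example has three positive parameters $L$, $\tau$, $b$, with $L<\log(r_1/r_0)$ and $b\leq L/2$. We use the variable
$$
s=L+\log(r/r_1)\in I=\,]-L_0,L[,\qquad L_0=\log(r_1/r_0)-L,
$$
and we put $m(s)=r^2$ and $\mu=\mu^S$. Primes on radial functions denote derivatives in $s$. We split $I$ into
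$$
P=\,]-L_0,0[,\qquad G=\,]0,b[,\qquad B=\,]b,L[,
$$
and use the same letters for the corresponding rings. If $\mathbf{t}$ is the unit azimuthal vector, the loads are
\begin{equation}\label{loads}
\mathbf{h}=\frac{2\tau}{r_0^2}\,\mathbf{t},\qquad\mathbf{f}=-\frac{\tau}{b\,r^3}\,1_G\,\mathbf{t}.
\end{equation}

For a radial density $\theta$, define
$$
T(s)=2\tau-\frac\tau b\int_{-L_0}^s1_G\,\theta\in[\tau,2\tau],\qquad\omega(s)=\int_s^L\frac{T}{\mu m\theta}.
$$
The field $\mathbf{y}=r\omega\mathbf{t}$ is the state. Indeed, $\theta\sigma(\mathbf{y})$ is the polar shear stress $-T/r^2$, which balances $\theta\mathbf{f}$ and $\mathbf{h}$. It follows that
\begin{equation}\label{reduced}
F(\theta)=2\pi\int_I\Big(\frac{T^2}{\mu m\theta}+\ell m\theta\Big)ds,\qquad
m\,d=\ell m-\frac{T^2}{\mu m\theta^2}-\frac{2\tau}{b}\,\omega\,1_G .
\end{equation}
Every radial density $\theta\geq1/2$ has cost at most $\overline F=2\pi\int_I(8\tau^2/(\mu m)+\ell m)\,ds$. Conversely, for radial $\theta=\Theta(u)$,
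\begin{equation}\label{E}
F(\theta)\leq\overline F\quad\Longrightarrow\quad\int_Ie^{-u}ds\leq\int_I\frac{ds}{\theta}\leq E:=\frac{\mu r_1^2\overline F}{2\pi\tau^2}.
\end{equation}
Note that $E$ does not depend on $b$.

Let $\kappa\leq1/8$ be an absolute constant, to be fixed in the proof of Proposition \ref{prop:main}. We choose $L$, then $\tau$, then $b$, so small that
\begin{eqnarray}
&&L\leq1/3,\qquad r_1^2L^2\leq\kappa\gamma,\label{cL}\\
&&\theta_*:=\frac{2\tau}{m\sqrt{\mu\ell}}\leq\frac14\quad\hbox{on }I,\label{ctau}\\
&&2\mu\ell r_1^4\,b\leq\tau^2L,\qquad 2s\left(1+\log(E/s)\right)\leq L\quad\hbox{for }0<s\leq b.\label{cb}
\end{eqnarray}
Then $r_1^2/2\leq m\leq r_1^2$ on $[0,L]$. On $G$ we have $\omega\geq\tau L/(2\mu r_1^2)$, hence $\tau\omega/b\geq\ell m$. Thus, for every radial density,
\begin{eqnarray}
&&d=\ell\Big(1-\frac{\theta_*^2}{\theta^2}\Big)\ \hbox{ on }P,\qquad
\ell\Big(1-\frac{\theta_*^2}{\theta^2}\Big)\leq d\leq\ell\Big(1-\frac{\theta_*^2}{4\theta^2}\Big)\ \hbox{ on }B,\qquad\label{dPB}\\
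&&\ell m\leq\frac\tau b\,\omega+\frac{T^2}{\mu m\theta^2}\leq-m\,d\leq\frac{2\tau}b\,\omega+\frac{T^2}{\mu m\theta^2}\ \hbox{ on }G.\label{dG}
\end{eqnarray}
So the sensitivity asks for material on $G$, and for a density at most $1/4$ on $P$ and $B$.

The method will build a steeper and steeper transition at $s=0$. Through (\ref{smooth}), this transition raises $g_n$ on $B$, so fast that the total effect of the sensitivity on $B$ stays bounded. The gain comes from the following inequality.

\begin{proposition}\label{prop:gain}
Let $Z$ be continuous and nondecreasing on $[0,b]$, and let $\Pi$ be the probability measure proportional to $s\,e^{-Z(s)}ds$. Let $\xi$ be increasing, $s\leq\xi(s)\leq\frac43s$, and let $\frac78\leq\psi\leq1$ be measurable. Assume that $\phi>0$ is integrable and that $p=\phi\,e^{Z}$ satisfies $p(s)\leq c_0\,p(s')$ whenever $s\leq s'$. Then
$$
\zeta(s)=\int_0^b\min\left(\xi(s),\xi(s')\right)\psi(s')\phi(s')\,ds'
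$$
satisfies
$$
\int\zeta\,d\Pi\leq(1-\eta)\,\zeta(b),\qquad\eta=\frac1{24(1+2c_0)}.
$$
\end{proposition}

\noindent\textbf{Proof.}
Let $s_*$ be the median of $\Pi$. The substitution $s\mapsto s/2$ and the monotonicity of $Z$ give $\Pi([0,s_*/2])\geq\frac14\Pi([0,s_*])=\frac18$.

The measure $\nu=\xi\psi\phi\,ds$ has mass $\zeta(b)$. Its density with respect to $\Pi$ is proportional to $(\xi\psi/s)\,p$. Each value of this density on $]0,s_*]$ is at most $2c_0$ times each value on $[s_*,b]$. Hence $\nu([s_*,b])\geq\zeta(b)/(1+2c_0)$.

Now $\zeta(b)-\zeta(s)=\int(1-\xi(s)/\xi(s'))_+\,d\nu(s')$ is nonnegative. For $s\leq s_*/2$ it is at least $\frac13\nu([s_*,b])$. Integration with respect to $\Pi$ ends the proof.
\quad$\Box$

\medskip
We allow all steps which satisfy, for some fixed $k\geq1$,
\begin{equation}\label{steps}
0\leq\lambda_n\leq\epsilon^{-k},\qquad J(g_n)-J(g_{n+1})\geq\epsilon^k\lambda_n|J'(g_n)w_n|.
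\end{equation}

\begin{proposition}\label{prop:main}
Let the annulus, the Lam\'e coefficients, $\ell>0$, $\gamma>0$ and $M>1$ be given. One can choose $L,\tau,b$ satisfying (\ref{cL})--(\ref{cb}) and an admissible domain $\Omega$ with the following property.

Let $k\geq1$ and let $g_0$ be a strictly increasing Lipschitz function of $r$, vanishing on $\Gamma_N$. There is $\epsilon_0>0$ such that, for $0<\epsilon\leq\epsilon_0$, every sequence (\ref{iter}) with the loads (\ref{loads}), the direction $iii)$ and steps obeying (\ref{steps}) satisfies:
\begin{enumerate}
\item $g_n>0$ and $d_n\geq3\ell/4$ on $B$, for all $n$;
\item $J(g_n)\geq MJ_*$, and $J(g_n)$ is at least $M$ times the cost (\ref{shape}) of $\Omega$, for all $n$;
\item if $\sum\lambda_n=\infty$, then $g_n\to+\infty$ uniformly on $B$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.}
We denote by $c$ absolute constants, independent in particular of $\kappa\leq1/8$. We write $X\asymp X'$ if $X/X'$ lies between two positive absolute constants. The constants $C$ may depend on the data, $g_0$ and $k$, but not on $\epsilon$, $n$ or the steps. We decrease $\epsilon_0$ a finite number of times.

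\medskip\noindent
\emph{a) Choice of the parameters.}
Fix $L$ as in (\ref{cL}), and let $J_B$ be $\ell/2$ times the area of the ring $L/2<s<L$. If $g_n>0$ on $B$, then $J(g_n)\geq J_B$. On the other hand, by (\ref{reduced}),
$$
J_*\leq F(\theta_*)\leq8\pi\tau\sqrt{\ell/\mu}\,\log(r_1/r_0).
$$
Let $\Omega$ consist of two thin rings along $\partial D$, joined by a thin sector, with $\ell\,meas(\Omega)\leq J_B/(2M)$. The trace theorem on the arcs $s=const$ of the sector shows that the load functional on $H^1(\Omega)^2$ has norm $O(\tau)$, uniformly in $b$. By Korn's inequality, the compliance of $\Omega$ is $O(\tau^2)$. We fix $\tau$ so small that (\ref{ctau}) holds and that both $J_*$ and the cost of $\Omega$ are at most $J_B/M$, for all $b\leq L/2$. Then we fix $b$ as in (\ref{cb}). In view of (\ref{dPB}), assertions 1 and 2 will follow from $g_n>0$ on $B$.

\medskip\noindent
\emph{b) The iteration in one variable.}
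By uniqueness in (\ref{smooth}), all the $g_n$ are radial and Lipschitz. On $H^1(I)$ we use the scalar product $(v,z)=\int_I(v'z'+\gamma^{-1}mvz)\,ds$ and its norm $\|\cdot\|$. The iteration becomes
\begin{equation}\label{iter1}
u_{n+1}=u_n+t_nv_n,\qquad(v_n,z)=\int_I\phi_nz\,ds\quad\forall z\in H^1(I),
\end{equation}
where $t_n=\lambda_n/(\gamma\epsilon^2)$ and $\phi_n=-m\,\Theta'(u_n)\,d_n$. Also $\lambda_n|J'(g_n)w_n|=2\pi t_n\|v_n\|^2$. Since $g_0\geq0$, condition (\ref{steps}) gives $J(g_n)\leq J(g_0)\leq\overline F$ and
\begin{equation}\label{diss}
t_n\leq C\epsilon^{-k-2},\qquad\sum_nt_n\|v_n\|^2\leq C\epsilon^{-k}.
\end{equation}
By (\ref{E}), $\omega_n\leq C$. Hence (\ref{elem}), (\ref{reduced}) and (\ref{dG}) yield
\begin{equation}\label{phi}
|\phi_n|\leq Ce^{-u_n}\ \hbox{ on }I,\qquad\phi_n\geq C^{-1}e^{-u_n}\ \hbox{ on }G,\qquad\int_I|\phi_n|\,ds\leq C.
\end{equation}

Let $\gamma\psi''=m\psi$ on $[0,L]$, with $\psi(0)=1$ and $\psi'(L)=0$. This function is positive and decreasing, and $1-\kappa s/L\leq\psi(s)\leq1$ by (\ref{cL}). Put $\xi(s)=\int_0^s\psi^{-2}$, so that $s\leq\xi(s)\leq\frac43s$. On $[0,L]$, equation (\ref{iter1}) reads $-(\psi^2(v_n/\psi)')'=\psi\phi_n$, with $(v_n/\psi)'(L)=0$. Therefore
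$$
\frac{v_n(s)}{\psi(s)}=v_n(0)+\int_0^L\min\left(\xi(s),\xi(s')\right)\psi(s')\phi_n(s')\,ds'.
$$
Let $\zeta_n(s)$ be the part of this integral over $G$, and define
$$
a_n=u_n(0),\qquad Z_n=\frac{u_0}\psi-a_0+\sum_{j<n}t_j\zeta_j,\qquad\mathcal{L}_n=\sum_{j<n}t_j\int_B|\phi_j|\,ds .
$$
As $\xi\leq1$, we obtain
\begin{equation}\label{split}
u_n=\psi\,(a_n+Z_n)+\chi_n,\qquad|\chi_n|\leq\mathcal{L}_n\quad\hbox{on }[0,L].
\end{equation}
The functions $Z_n$ vanish at $0$ and are nondecreasing in $s$ and in $n$. We set
$$
A_n=Z_n(b),\qquad Y_n=a_n+A_n.
$$
The number $\epsilon A_0$ is positive and independent of $\epsilon$. By (\ref{diss}) and (\ref{phi}),
\begin{equation}\label{incr}
A_{n+1}-A_n=t_n\zeta_n(b)\leq C\epsilon^{-k-2}.
\end{equation}

We prove by induction that $\mathcal{L}_n\leq1$ for all $n$. We have $\mathcal{L}_0=0$. Assume $\mathcal{L}_n\leq1$. In c)--f) we consider any index $j\leq n$, which is omitted when no confusion is possible.

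\medskip\noindent
\emph{c) The profile of $\phi$ on $G$.}
Put $U=a+Z$. If $U(s)<0$ for some $s\in G$, then $u\leq U(s)/2+1$ on $[0,s]$. By (\ref{E}), $U_-(s)\leq2+2\log(E/s)$. Hence $(1-\psi)U_-\leq1$ on $G$, due to (\ref{cb}). From (\ref{split}) we get
\begin{equation}\label{uU}
|u-U+(1-\psi)U_+|\leq2,\qquad|u_--U_-|\leq2\quad\hbox{on }G.
\end{equation}
Call a positive function $X$ on $G$ almost increasing if $X(s)\leq c\,X(s')$ for $s\leq s'$. By (\ref{uU}), the functions
$$
\theta\asymp e^{-U_-}\qquad\hbox{and}\qquad e^{Z-u}\asymp e^{-a}e^{(1-\psi)U_+}
$$
are almost increasing. By (\ref{elem}) and (\ref{dG}),
$$
\phi\,e^u\asymp\frac\tau b\,\theta^2\omega+\frac{\tau^2}{\mu r_1^2}.
$$
This function is almost increasing too, since for $s\leq s'$ in $G$
$$
\frac\tau b\,\theta(s)^2\left(\omega(s)-\omega(s')\right)=\frac\tau b\int_s^{s'}\frac{\theta(s)^2\,T}{\mu m\theta}\leq c\,\frac{\tau^2}{\mu r_1^2}.
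$$
Thus $p=\phi\,e^Z$ is almost increasing, with an absolute constant $c_0$. We take $\eta$ from Proposition \ref{prop:gain} and we fix $\kappa=\eta/16$.

\medskip\noindent
\emph{d) A lower bound on $B$.}
Let $V_j=\int_Gs\,e^{-Z_j}ds$. Jensen's inequality and Proposition \ref{prop:gain} give
$$
\log V_{j+1}-\log V_j=\log\int e^{-t_j\zeta_j}d\Pi_j\geq-(1-\eta)(A_{j+1}-A_j),
$$
whatever the length of the step. As $Z_0(s)\leq Cs/\epsilon$, we have $V_0\geq\epsilon^2/C\geq e^{-(1-\eta)A_0}$ for small $\epsilon$. Hence $V_j\geq e^{-(1-\eta)A_j}$. Since $u\leq a+Z+2$ on $G$, we infer
\begin{equation}\label{moment}
\int_Gs\,e^{-u}ds\geq e^{\eta A-Y-2}.
\end{equation}
The left-hand side is bounded by (\ref{E}), so $Y\geq\eta A-C>0$. Now (\ref{split}) implies, for small $\epsilon$,
\begin{equation}\label{onB}
u\geq(1-\kappa)Y-1\geq\eta A/2\quad\hbox{on }B.
\end{equation}
From (\ref{phi}), (\ref{moment}) and (\ref{onB}), we obtain
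\begin{equation}\label{compare}
\zeta(b)\geq C^{-1}e^{\eta A-Y},\qquad\int_B|\phi|\,ds\leq Ce^{-(1-\kappa)Y}.
\end{equation}
If $Y_j\leq8A_j$, then $\kappa Y_j\leq\eta A_j/2$, and consequently
\begin{equation}\label{case1}
t_j\int_B|\phi_j|\,ds\leq Ce^{-\eta A_j/2}(A_{j+1}-A_j).
\end{equation}
To treat the case $Y_j>8A_j$, we need to know that $u_j$ is not too steep on $P$.

\medskip\noindent
\emph{e) A bound for $\|u_j\|$.}
Since $0\leq Z\leq A$ on $G$ and $p$ is almost increasing,
$$
\int_0^{b/2}\phi\,ds\leq c_0^2\,e^A\int_{b/2}^b\phi\,ds.
$$
Hence $\int_G\phi\,ds\leq Ce^A\zeta(b)$, and
$$
\sum_{i<j}t_i\int_0^L|\phi_i|\,ds\leq1+C\sum_{i<j}e^{A_i}(A_{i+1}-A_i)\leq Ce^{A_j}.
$$
Let $u_*=\Theta^{-1}(\theta_*)\in H^1(I)$. By (\ref{dPB}), $\phi_i(u_i-u_*)\leq0$ on $P$. Thus (\ref{iter1}) gives
$$
\|u_{i+1}-u_*\|^2\leq\|u_i-u_*\|^2+C\|u_i-u_*\|\,t_i\int_0^L|\phi_i|\,ds+t_i^2\|v_i\|^2.
$$
We sum and use (\ref{diss}). The number $N=\max_{i\leq j}\|u_i-u_*\|$ satisfies $N^2\leq C\epsilon^{-2k-2}+CNe^{A_j}$. As $A_j\geq A_0\geq1/(C\epsilon)$, we conclude that
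\begin{equation}\label{norm}
\|u_j\|\leq Ce^{A_j}.
\end{equation}

\medskip\noindent
\emph{f) The case $Y_j>8A_j$.}
We first find a point of $\overline P$ where $u_j$ is of moderate size. By (\ref{convex}),
$$
F(1)-F(\theta_0)\geq\int_Dd_0\,(1-\theta_0)\,d\mathbf{x}\geq\epsilon/C.
$$
Indeed, $d_0\geq3\ell/4$ on $P\cup B$, and the integral of $1-\theta_0$ over $P$ is at least $\epsilon/C$, because $g_0$ is Lipschitz and vanishes on $\Gamma_N$. On $G$, $d_0$ is bounded and $1-\theta_0\leq e^{-1/(C\epsilon)}$. Next, $d(1)\leq\ell$ on $P\cup B$ and $d(1)<0$ on $G$. So (\ref{convex}) and (\ref{onB}) give
$$
F(1)-F(\theta_j)\leq\int_Dd(1)(1-\theta_j)\,d\mathbf{x}\leq C\left(e^{-\min_{\overline P}u_j}+e^{-\eta A_0/2}\right).
$$
Since $F(\theta_j)\leq F(\theta_0)$, it follows that $\min_{\overline P}u_j\leq u^\sharp:=\log(C/\epsilon)$ for small $\epsilon$.

In the present case, $u_j(0)>7A_j\geq u^\sharp+1$. So there is an interval $K\subset\overline P$ on which $u^\sharp\leq u_j\leq u^\sharp+1$, the two values being taken at its ends. By the Cauchy--Schwarz inequality and (\ref{norm}), its length satisfies $|K|\geq\|u_j\|^{-2}\geq e^{-2A_j}/C$. By (\ref{dPB}), $\phi_j\leq-\epsilon/C$ on $K$. We test (\ref{iter1}) with the hat function $z$ of height $1$ supported on $K$. As $\|z\|^2\leq C/|K|$, we get
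$$
\|v_j\|^2\geq\epsilon^2|K|^3/C\geq\epsilon^2e^{-6A_j}/C.
$$
On the other hand, (\ref{compare}) gives $\int_B|\phi_j|\,ds\leq Ce^{-7A_j}$. Hence
\begin{equation}\label{case2}
t_j\int_B|\phi_j|\,ds\leq C\epsilon^{-2}e^{-A_0}\,t_j\|v_j\|^2.
\end{equation}

\medskip\noindent
\emph{g) Conclusion.}
Comparison with an integral gives
$$
\sum_{j\leq n}e^{-\eta A_j/2}(A_{j+1}-A_j)\leq e^{-\eta A_0/2}\Big(\frac2\eta+\max_{j\leq n}(A_{j+1}-A_j)\Big).
$$
For each $j\leq n$, one of (\ref{case1}), (\ref{case2}) holds. Adding them and using (\ref{diss}), (\ref{incr}), we find
$$
\mathcal{L}_{n+1}\leq C\epsilon^{-k-2}e^{-\eta A_0/2}\leq1
$$
for $\epsilon\leq\epsilon_0$, with $\epsilon_0$ independent of $n$. The induction is complete. Thus (\ref{onB}) holds for all $n$, which proves assertions 1 and 2.

Finally, suppose that $A_n$ is bounded. Then $u_n$ is uniformly bounded by (\ref{norm}), so $\inf_n\zeta_n(b)>0$ by (\ref{phi}), and $\sum\lambda_n<\infty$ by (\ref{incr}). Hence $\sum\lambda_n=\infty$ implies $A_n\to\infty$, and (\ref{onB}) gives assertion 3.
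\quad$\Box$

\medskip
We now check that the usual line searches are covered, and that $\epsilon$ may also be prescribed in advance.

\begin{proposition}\label{prop:steps}
In the setting of Proposition \ref{prop:main}, Rules A and B satisfy (\ref{steps}) with $k=3$, for small $\epsilon$.

Moreover, let $\epsilon>0$ be arbitrary. After multiplying $g_0$ by a suitable positive constant and replacing $(\mathbf{f},\mathbf{h},\ell)$ by $(\alpha\mathbf{f},\alpha\mathbf{h},\alpha^2\ell)$, with $\alpha>0$ small, assertions 1--3 hold for every sequence of steps in $[0,1]$.
\end{proposition}

\noindent\textbf{Proof.}
For Rule A it suffices that $\epsilon^3\leq\beta$.

Let $u,z$ be radial and continuous, with $\|z\|_\infty\leq1$. Along $\theta=\Theta(u+tz)$, $0\leq t\leq1$, we have by (\ref{elem})
$$
|\partial_t^i\theta|\leq\|z\|_\infty^i\,\theta,\qquad|\partial_t^iT|\leq\|z\|_\infty^i\,T,\qquad i=1,2.
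$$
By (\ref{reduced}), $|\partial_t^2F(\theta)|\leq c\,\|z\|_\infty^2F(\Theta(u))$. As long as $J(g_n)\leq\overline F$, (\ref{phi}) gives $\|v_n\|_\infty\leq C\|v_n\|\leq C$. So there is $t_*>0$, independent of $\epsilon$ and $n$, such that
\begin{equation}\label{short}
J(g_n)-J(g_n+\lambda w_n)\geq\tfrac12\lambda|J'(g_n)w_n|\quad\hbox{for }0\leq\lambda\leq\gamma\epsilon^2t_*.
\end{equation}
For small $\epsilon$, Rule B therefore decreases $J$ by at least $\frac12\rho\gamma\epsilon^2t_*|J'(g_n)w_n|$. This implies (\ref{steps}) with $k=3$.

For the last statement, let $\epsilon'=\min(\epsilon_0,1/2)$, with $\epsilon_0$ corresponding to $k=1$, and start from $(\epsilon/\epsilon')g_0$. The change of data multiplies all costs and $d$ by $\alpha^2$. Thus $u_n$ is the sequence (\ref{iter1}) for the original data and the parameter $\epsilon'$, with $t_n=\alpha^2\lambda_n/(\gamma\epsilon^2)$. For small $\alpha$, (\ref{short}) shows that these steps satisfy (\ref{steps}) for $\epsilon'$ and $k=1$.
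\quad$\Box$

\medskip
The next result shows that the smoothing is responsible for the failure. In particular, the radial symmetry of the iterates is no obstacle to optimality.

\begin{proposition}\label{prop:pointwise}
Consider the example under (\ref{cL})--(\ref{cb}), with any $\epsilon>0$ and any bounded radial $g_0$. Use $i)$, $ii)$ or the unsmoothed direction $w=-(H^\epsilon)'(g)\,d$, with Rule A or B. Then $J(g_n)\to J_*$.
\end{proposition}

\noindent\textbf{Proof.}
Here the constants may depend on $\epsilon$. At each point, $w_n$ has the sign of $-d_n$ and $|w_n|\leq C|d_n|$.

On $G$, $u_n$ increases with $n$, by (\ref{dG}). On $P\cup B$, by (\ref{dPB}), it decreases only where $\theta_n>\theta_*/2$, and by at most $C$ in one step. So $u_n\geq-C$ on $I$, and $d_n$, $w_n$ are uniformly bounded. On $P\cup B$, $u_n$ increases only where $\theta_n<1/4$. Hence $|u_n|\leq C$ there.

Put $Q_n=|J'(g_n)w_n|$, so that $\int_D\Theta'(u_n)w_n^2\,d\mathbf{x}\leq CQ_n$. For $\theta=H^\epsilon(g_n+\lambda w_n)$, $0\leq\lambda\leq1$, we have $\theta\geq1/C$ and $|\partial_\lambda^i\theta|\leq C\,\Theta'(u_n)|w_n|^i$, $i=1,2$. By (\ref{reduced}),
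$$
J(g_n+\lambda w_n)\leq J(g_n)-\lambda Q_n+C\lambda^2Q_n.
$$
Both rules therefore give $J(g_n)-J(g_{n+1})\geq Q_n/C$, and $Q_n\to0$.

The preceding bounds and $d_n\leq-\ell$ on $G$ imply
$$
\int_{P\cup B}d_n^2\,d\mathbf{x}+\int_G(1-\theta_n)^2\,d\mathbf{x}\leq CQ_n.
$$
For any density $\overline\theta$, radial or not, (\ref{convex}) yields
$$
F(\theta_n)-F(\overline\theta)\leq\int_{P\cup B}|d_n|\,d\mathbf{x}+C\int_G(1-\theta_n)\,d\mathbf{x}\leq C\sqrt{Q_n}.
$$
The conclusion follows from Proposition \ref{prop:convex}.
\quad$\Box$

\begin{remark}
In \cite{MT}, $D$ is taken simply connected, although this is not needed for the definition of $J$ or of the directions. For $\lambda^S=0$, our example can be placed in any rectangle $I\times\,]0,a[$, clamped on the right side and loaded on the left side. With $\mathbf{i}=(1,0)$, take $s=x_1$, $\mathbf{h}=2\tau\mathbf{i}$ and $\mathbf{f}=-(\tau/b)1_G\,\mathbf{i}$. The state is $\omega(x_1)\mathbf{i}$. Formulas (\ref{reduced}) and (\ref{iter1}) hold with $m=1$, $\mu=2\mu^S$ and $a$ in place of $2\pi$, and the proofs are the same.
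\end{remark}

\begin{remark}
The use of the exponential sum $V_n$ as a Lyapunov function is akin to the smoothed margin of \cite{LL}. What decides the matter here is that $\eta>0$ in Proposition \ref{prop:gain} is an absolute constant. The loss $\kappa$ caused by the zero order term of (\ref{smooth}) can then be made smaller than $\eta$.
\end{remark}

\begin{remark}
The counterexample uses a nonzero volume load and exactly radial data. We make no claim about nonradial perturbations, a fixed finite element mesh, or line minimization over all of $\mathbb{R}$. It is reported in \cite{MT} that $iii)$ failed for a bridge with $\mathbf{f}=0$; we do not know whether the cause is the same. Within these limits, the descent property of $iii)$ cannot be strengthened to convergence to the infimum, nor to convergence within any fixed factor of it.
\end{remark}

\end{document}
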